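# What If the Weights Are Rounded Too? Scaling Laws for SGD without a Master Copy

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling laws for SGD with stochastic rounding are known when the features are rounded and the weights are exact. We treat power-law random-feature regression in which the gradient and the stored weights are also rounded to floating point, so that the second-moment recursion does not close. Under explicit feedback conditions, we prove matching upper and lower bounds on the extra loss of the actual algorithm, with all four locations active. With $p$ mantissa bits, the weights contribute a term proportional to $4^{-p}$ or to $2^{-p}$, according to the size of the updates. For long runs with rounded weights we prove a different two-sided law, whose dependence on precision is $4^{-p}/(2^{(1-1/a)p}+\log T)$. Here $T$ is the number of steps, and $a,b$ are the spectral and source exponents. At fixed weight precision, the best averaged risk at compute $\mathcal C$ is therefore of order $(\mathcal C\log\mathcal C)^{-(b-1)/(2a+b)}$.

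## 1 Introduction

Stochastic rounding (SR) lets an update smaller than the grid spacing move a weight by the correct amount on average. Training can therefore proceed without a high-precision master copy of the weights (Gupta et al., 2015; Li et al., 2017). The price is added noise, whose size depends on the current weights and the current update.

A solvable model for precision scaling is one-pass SGD on random features with a power-law spectrum (Lin et al., 2024; Paquette et al., 2024). In this model, Anonymous (2026, Theorem 4) determines the cost of rounding the forward and backward copies of the features, for a deterministic equivalent of the dynamics. Wang & Mahoney (2026) prove such laws for the algorithm itself, with general schedules. Both theorems keep the gradient and the weights exact. The former paper names these two locations as a limitation and treats them by a first-order heuristic in its Appendix H. This leaves the question:

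*What is the scaling law when the gradient and the stored weights are rounded as well?*

Our contributions are the following.

- **A law for four rounding locations** (§3, Theorem 2). We prove two-sided bounds for the last iterate and the average, with no logarithmic gap. They contain the constant-rate law for feature rounding and establish the predicted gradient and weight terms. The lower bounds need no condition on the rounding feedback.
- **A second law for long runs** (§3, Theorem 3). When weight rounding feeds strongly on itself, the first-order term is too small by a power of the horizon. We find the correct order, including a logarithm and a precision exponent that depends on the spectrum.
- **Bits, schedules and compute** (§4). We locate the required weight precision within a constant number of bits, show when learning-rate decay cannot reduce the weight penalty, and derive the fixed-precision compute frontier.

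Appendix A discusses earlier work, and Appendices B–E give the proofs.

## 2 Model, stochastic rounding, and SGD with four rounding locations

**Data and features.** Fix $1<b<a$ and $c_d>1$, and let $d\ge c_dM$. Inputs are $x\sim N(0,\Sigma)$ in $\mathbb R^d$, and the target is $\theta_*\sim N(0,C_\theta)$. Both covariances are diagonal, with $\Sigma_{jj}\asymp j^{-a}$ and $\Sigma_{jj}(C_\theta)_{jj}\asymp j^{-b}$. Labels are $y=x^\top\theta_*+\chi$ with $\chi\sim N(0,\sigma^2)$. The features are $z=Sx$, where $S\in\mathbb R^{M\times d}$ has i.i.d. $N(0,1/M)$ entries. The variables $S,\theta_*,x,\chi$ are independent. Put

$$G=S\Sigma S^\top=\sum_jg_j\phi_j\phi_j^\top\quad(g_1\ge\dots\ge g_M),\qquad v_*=G^{-1}S\Sigma\theta_*,\qquad A_S=\tfrac12\|\theta_*-S^\top v_*\|_\Sigma^2 .$$

Given $(S,\theta_*)$, the residual $y-z^\top v_*$ is $N(0,\sigma^2+2A_S)$ and independent of $z$.

**Stochastic rounding.** Let $\mathbb F_p=\{0\}\cup\{\pm2^e(1+n2^{-p}):e,n\in\mathbb Z,\ 0\le n<2^p\}$. If $w$ lies in the grid cell $[w_-,w_+]$, then $Q_p(w)$ is the random endpoint with mean $w$. Its variance is

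$$\nu_p(w)=(w-w_-)(w_+-w)\le4^{-p}w^2/4 .$$

Vectors are rounded entrywise, all rounding decisions are independent, and $p=\infty$ means no rounding.

**The algorithm.** Starting from $v_0=0$, each step draws $B$ fresh samples and sets

$$\hat g_t=\frac1B\sum_{l=1}^BQ_{p_{\rm bw}}(z_l)\big(Q_{p_{\rm fw}}(z_l)^\top v_t-y_l\big),\qquad v_{t+1}=Q_{p_{\rm w}}\big(v_t-\eta\,Q_{p_{\rm g}}(\hat g_t)\big).\tag{1}$$

The algorithm of Anonymous (2026) is the case $p_{\rm g}=p_{\rm w}=\infty$.

**Outputs and penalty.** The outputs are $v^{\rm last}=v_T$ and $v^{\rm avg}=T^{-1}\sum_{t=1}^Tv_t$. Expectations are conditional on $S$ and include the target. Define

$$\mathcal R^{\rm out}=\mathbb E\big[A_S+\tfrac12\|v^{\rm out}-v_*\|_G^2\big],\qquad\Delta^{\rm out}=\mathcal R^{\rm out}-\mathcal R^{\rm out}_0,$$

where the index $0$ denotes exact arithmetic. We write $q_\bullet=4^{-p_\bullet}$ at each location, and

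$$\varepsilon=2^{-p_{\rm w}},\quad\varrho=\eta/B,\quad\tau=\eta T,\quad k=\tau^{1/a},\quad U=k^{a-b+1},\quad r=\sigma^2+k^{1-b}.$$

In exact arithmetic, $k$ counts the learned modes, $U$ is the order of the squared weight norm, and $r$ is the order of the mean squared residual.

## 3 From state-dependent noise to scaling laws

**Assumption 1 (standing hypotheses).** (a) $\eta g_1\le c_0<1$, $\varrho\le c_*$ and $\tau_*\le\tau\le M^a$. (b) $0<\sigma\le\sigma_{\max}$. If the gradient or the weights are rounded, also $\sigma\ge\sigma_{\min}>0$.

The small constant $c_*$, the large constants $\tau_*$ and $M_0$, and all implied constants depend only on the model constants and on $c_0,\sigma_{\max},\sigma_{\min}$.

**The law with four locations.** Put

$$q=q_{\rm bw}+q_{\rm g},\qquad F=\frac{q_{\rm fw}}M\,(U+\varrho qr\tau),\qquad\omega=\min\Big\{4^{-p_{\rm w}}\frac U\eta,\ 2^{-p_{\rm w}}\sqrt{\frac UB}\Big\}.$$

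The upper bounds use three conditions that limit the feedback of rounding noise.

- **(G1)** $\varrho\,q_{\rm fw}\,q\,\tau\le c_*M$.
- **(G2)** If the gradient or the weights are rounded, then $B\le k$ and $F\le1$.
- **(G3)** If the weights are rounded, then $\tau(\varrho q+\omega)\le c_*U$.

**Theorem 2 (scaling law with rounded gradient and weights).** *For $M\ge M_0$ there is an event for $S$, of probability at least $1-1/M$, on which the following holds for all controls and precisions satisfying Assumption 1. Under (G1)–(G3),*

$$\begin{aligned}\Delta^{\rm last}&\asymp\varrho F+\frac kM\big(\varrho qr+\omega\big),\\ \Delta^{\rm avg}&\asymp\underbrace{\varrho F\,\frac k\tau}_{\text{forward}}+\frac kM\Big(\underbrace{\varrho qr}_{\text{backward, gradient}}+\underbrace{\varrho q_{\rm bw}F}_{\text{interaction}}+\underbrace{\omega}_{\text{weights}}\Big).\end{aligned}\tag{2}$$

*The lower bounds hold without (G1)–(G3).*

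The proof is in Appendix C. For $p_{\rm g}=p_{\rm w}=\infty$, (2) is the constant-schedule law of Wang & Mahoney (2026), and we claim no novelty for that case. It consists of the terms of Theorem 4 of Anonymous (2026) and the feedback term of its Proposition E.9. The new terms are those in $q_{\rm g}$ and $\omega$.

A comparison takes the place of the closed recursion. Rounding a weight $v$ after a noisy update of size $s$ adds a variance governed by $\min\{\varepsilon^2v^2,\varepsilon s|v|\}$. This function is concave in $v^2$, so second moments bound it from above. It is also within a factor two of a convex function of $v$, so the mean trajectory bounds it from below.

**The law for long runs.** Condition (G3) says that the accumulated rounding noise is smaller than the learned weights. At fixed precision it eventually fails at any width, and a different law takes over. Let

$$\kappa=\frac{\min\{1,b-1\}}{32a},\qquad\Lambda=2^{(1-1/a)p_{\rm w}}+\log T,\qquad\mathcal L=\frac{4^{-p_{\rm w}}}{\Lambda}\cdot\frac{k^{a+1}}M .$$

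**Theorem 3 (scaling law beyond small feedback).** *Round only the weights. Assume Assumption 1 and the event of Theorem 2, and let constants depend also on $\eta$ and $B$. If $T\ge T_0$ and $2^{p_{\rm w}}+\log M\le T^\kappa$, then for both outputs*

$$\Delta^{\rm out}\gtrsim\min\{\mathcal L,\ 1/\log M\}.$$

*If moreover $M\ge k^{a+(b+1)/2}$, then*

$$\Delta^{\rm out}\asymp\mathcal L.\tag{3}$$

*Neither $T_0$ nor the implied constants depend on $p_{\rm w}$.*

The proof is in Appendix D. At fixed precision, $\mathcal L$ exceeds the weight term of (2) by a factor of order $k^{(a+b-1)/2}/\log T$. When the first summand of $\Lambda$ dominates, the penalty scales as $2^{-(3-1/a)p_{\rm w}}$.

The factor $\Lambda$ comes from a conservation law. SR never changes a sign, so it preserves the expected $\ell_1$ norm, and for large weights this norm determines the rounding variance. Rounding still spreads the weights out, and sampling noise pushes those near zero away again. Each $\mathbb E|v_{t,i}|$ then grows at a typical rate of order $\varepsilon/(\Lambda\sqrt M)$ per step.

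## 4 How many bits, which schedule, and how much compute

In this section only the weights are rounded. Assumption 1 and the event of Theorem 2 are in force, and the proofs are in Appendix E.

### 4.1 How many bits the weights need

At the matched horizon $\tau=M^a$, the exact averaged risk is of order $M^{1-b}$.

**Corollary 4 (bit threshold).** *Let $\tau=M^a$, $B\le M$ and $0<\vartheta\le1$, and put*

$$p^\vartheta=\tfrac12\log_2\min\Big\{\frac T\vartheta,\ \frac{M^{a+b-1}}{\vartheta^2B}\Big\}.$$

*For both outputs, $\Delta^{\rm out}\le\vartheta M^{1-b}$ holds if $p_{\rm w}\ge p^\vartheta+C$ and fails if $p_{\rm w}\le p^\vartheta-C$.*

At fixed controls and tolerance, the threshold is $\frac a2\log_2M+O(1)$. The largest slope required of the feature copies is $\frac{a-1}2$ (Anonymous, 2026, Table 1).

### 4.2 When learning-rate decay does not help

**Corollary 5 (small updates).** *Use any deterministic step sizes $0<\eta_t\le\eta$, and set $\tau=\sum_{t<T}\eta_t$. If $\eta\le2^{-p_{\rm w}}\sqrt{BU}$, then*

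$$\Delta^{\rm last}\gtrsim2^{-p_{\rm w}}\,\frac{k^{(a-b+3)/2}}{M\sqrt B}.$$

*Under (G2) and (G3), the reverse inequality holds as well.*

Schedules with the same $\tau$ thus pay the same penalty up to constants. This proves, in the stated range, the cooldown prediction of Anonymous (2026, Appendix H).

### 4.3 The compute frontier at fixed precision

**Corollary 6 (compute law).** *Fix $\eta$, $B$ and $p_{\rm w}<\infty$. As $\mathcal C\to\infty$, the minimum of $\mathcal R^{\rm avg}$ over admissible $(M,T)$ with $MT\le\mathcal C$ is of order*

$$(\mathcal C\log\mathcal C)^{-(b-1)/(2a+b)}.$$

*This order is attained with $M\asymp k^{a+b}/\log k$.*

The first three rows below are due to Anonymous (2026) and Wang & Mahoney (2026).

| Rounded at fixed precision | Compute exponent of the averaged risk |
|---|---|
| nothing, or the forward copy | $(b-1)/(a+1)$ |
| backward copy | $(b-1)/(a+b)$ |
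| both copies | $(b-1)/(2a)$ |
| stored weights | $(b-1)/(2a+b)$ |

Extrapolating (2) outside (G3) would give the incorrect exponent $2(b-1)/(3a+b+1)$.

## 5 Conclusion and limitations

Two-sided precision laws do not require a closed moment recursion. Gradient rounding joins the backward term, while weight rounding has three regimes and gives the smallest compute exponent in the table.

Theorems 2 and 3 do not cover every horizon, and between their ranges we have only the lower bound of Theorem 2. Theorem 3 treats weight rounding alone, so the fixed-precision frontier with all four locations remains open. We assume constant precisions and an unbounded exponent range. We do not round the residual or a separate forward copy of the weights.

## A Related work and notation

**Precision scaling laws.** The model, the split into aligned and isotropic noise, and the conjectured forms of the gradient term and of both branches of $\omega$ come from Anonymous (2026). Wang & Mahoney (2026) is the closest rigorous work. Its feature-rounding result allows precision schedules, which ours does not. Zhang et al. (2025; 2026) analyze multiplicative and additive quantization of several operands, with an iterate that is accumulated exactly. The eigenvalue estimate in Lemma 8 is due to Lin et al. (2024).

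**Rounded weights.** Li et al. (2017) bound the rounding variance by the grid spacing times the update size, and obtain an accuracy floor. Yang et al. (2019, Theorem 3) prove a one-dimensional fixed-point lower bound that is linear in the spacing for every step size. Li & De Sa (2019) give upper bounds for nonuniform grids. Lemma 7 is a floating-point form of such one-step estimates. The test functions in Appendix D follow the classical speed-measure construction for one-dimensional diffusions.

**Notation.** For symmetric matrices, $\lesssim$ and $\asymp$ refer to the positive semidefinite (PSD) order. A *spectral matrix* is $\sum_jx_j\phi_j\phi_j^\top$ with $x_j\ge0$. The index $i$ labels coordinates and $j$ labels modes. Put $\beta=b/a$, $V_*=\mathbb Ev_*v_*^\top$ and

$$\|X\|_\circ=\Big(M\sum_iX_{ii}^2\Big)^{1/2}.$$

This seminorm is monotone on PSD matrices. For diagonal $D$, it satisfies $\operatorname{tr}(XD)\le\|X\|_\circ\|D\|_\circ/M$.

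## B The rounding rule and the feature map

### B.1 One rounding

**Lemma 7.** *Let $p<\infty$, $\epsilon=2^{-p}$ and $h_s(w)=\min\{\epsilon^2w^2,\epsilon s|w|\}$.*

1. *Every point of the cell of $w$ has the sign of $w$ and modulus in $[|w|/2,2|w|]$. In particular, $\mathbb E|Q_p(w)|=|w|$.*
2. *If $v\in\mathbb F_p$ and $w=v-u$, then $\nu_p(w)\le h_{|u|}(w)$ and $\nu_p(w)\le2h_{|u|}(v)+\epsilon^2u^2$.*
3. *An $\mathbb F_p$-valued random variable with mean $w$ has variance at least $\nu_p(w)$.*
4. *For each $\delta>0$ there is $c_\delta>0$, independent of $p,m,s$, such that $w\sim N(m,s^2)$ satisfies $|w|\ge c_\delta(|m|+s)$ and $\nu_p(w)\ge c_\delta h_s(w)$ with probability at least $1-\delta$. Hence $\mathbb E\nu_p(w)\gtrsim\epsilon^2s^2+h_s(m)$.*
5. *There is an even convex function between $h_s$ and $2h_s$.*

*Proof.* The cell of $w\ne0$ lies in one closed binade and has width $\Delta\in[\epsilon|w|/2,\epsilon|w|]$. This gives item 1, and also

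$$\tfrac12\Delta\operatorname{dist}(w,\mathbb F_p)\le\nu_p(w)\le\Delta\operatorname{dist}(w,\mathbb F_p).$$

Since $\operatorname{dist}(w,\mathbb F_p)\le|u|$, the first bound of item 2 follows. For the second, use $\nu_p(w)\le\epsilon^2w^2/4$ and $|w|\le2\max\{|u|,|v|\}$, and separate the cases $|u|\le|v|$ and $|u|>|v|$.

For item 3, a grid-valued $X$ satisfies $(X-w_-)(X-w_+)\ge0$. The expectation of this product is $\operatorname{Var}X-\nu_p(w)$.

For item 4, the Gaussian density and tail give constants such that $c(|m|+s)\le|w|\le C(|m|+s)$ with probability at least $1-\delta/2$. This range meets a bounded number of binades. In each of them the grid lies in a lattice $\Delta\mathbb Z$. The density of $w$ is unimodal, so its sum over any translate of $\Delta\mathbb Z$ is at most $1/\Delta+1/s$. Therefore

$$\mathbb P\big(\operatorname{dist}(w,\Delta\mathbb Z)\le c'\min\{\Delta,s\}\big)\le4c'.$$

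Take a union bound over the binades, with $c'$ small. Outside the resulting event, $\nu_p(w)\ge\frac12c'\Delta\min\{\Delta,s\}\gtrsim h_s(w)$.

For item 5, take $\epsilon^2w^2$ on $|w|\le s/\epsilon$ and $2\epsilon s|w|-s^2$ elsewhere. ∎

### B.2 The good event

**Lemma 8.** *For $M\ge M_0$, with probability at least $1-1/M$:*

1. *$g_j\asymp j^{-a}$, $V_*\asymp G^{\beta-1}$ and $\mathbb EA_S\lesssim M^{1-b}$.*
2. *For every $j$, $M^2\|\phi_j\|_6^6\le16$ and $M\|\phi_j\|_\infty^2\lesssim\log M$, and at most $M/100$ coordinates have $M\phi_j(i)^2<c$.*
3. *For every $i$ and $C\log M\le n\le M$, we have $\sum_{n/2\le j\le n}\phi_j(i)^2\gtrsim n/M$.*

*Proof.* Put $\mu=M^{-a}$. Write $\Sigma=\Sigma_1+\Sigma_2$, where $\Sigma_1$ keeps the first $\lfloor M/2\rfloor$ entries. The standard extreme singular value bounds and Chevet's inequality for Gaussian matrices (Davidson & Szarek, 2001; Vershynin, 2018) give the following with probability $1-Ce^{-cM}$:

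- the first $\lfloor M/2\rfloor$ columns of $S$ have singular values of order one;
- the first $\lceil c_dM\rceil$ columns form a matrix $S'$ with $S'S'^\top\gtrsim I$;
- $S\Sigma_2S^\top\lesssim\mu I$.

Let $A=\Sigma^{1/2}S^\top S\Sigma^{1/2}$. The first and third facts give $A+\mu I\asymp\Sigma+\mu I$, and the second gives $G\gtrsim\mu I$. Since $A$ and $G$ have the same nonzero eigenvalues, $g_j\asymp j^{-a}$.

The isometry $\Psi=\Sigma^{1/2}S^\top G^{-1/2}$ satisfies $A\Psi=\Psi G$, and $V_*\asymp G^{-1/2}\Psi^\top\Sigma^\beta\Psi G^{-1/2}$. The map $X\mapsto X^\beta$ preserves the PSD order (Löwner–Heinz; Bhatia, 1997). Hence $\Sigma^\beta+\mu^\beta I\asymp(A+\mu I)^\beta$, and

$$\Psi^\top\Sigma^\beta\Psi+\mu^\beta I\asymp G^\beta .$$

The second and third facts also give

$$\mu^\beta G\lesssim S\Sigma_1^{1+\beta}S^\top+\mu^{1+\beta}I\lesssim S\Sigma^{1+\beta}S^\top,$$

that is, $\mu^\beta I\lesssim\Psi^\top\Sigma^\beta\Psi$. Thus $V_*\asymp G^{\beta-1}$.

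Next, $\mathbb EA_S$ is comparable to the trace of the compression of $\Sigma^\beta$ to $\ker A$. The $j$-th eigenvalue of this compression is $\lesssim\min\{\mu^\beta,j^{-b}\}$. Summing gives $\mathbb EA_S\lesssim M^{1-b}$.

The law of $G$ is orthogonally invariant. Up to signs, each row and column of its eigenvector matrix therefore has the law of $Z/\|Z\|$ with $Z\sim N(0,I_M)$. As $\mathbb EZ_1^6=15$, Rosenthal's inequality gives the sixth-moment bound with failure probability $O(M^{-3})$ per column. Gaussian, binomial and chi-square tails, with a union bound, give the remaining claims. ∎

We work on this event from now on. Interpolation gives $M\|\phi_j\|_4^4\le4$. Hence every spectral matrix $X$ satisfies

$$\|X\|_\circ\le2\operatorname{tr}X,\qquad\max_iX_{ii}\lesssim\frac{\log M}M\operatorname{tr}X.\tag{4}$$

Markov's inequality and item 2 show that $X_{ii}\gtrsim\operatorname{tr}X/M$ outside an *exceptional set* of at most $M/50$ coordinates. By Cauchy–Schwarz, three such sets together carry at most $\sqrt{12/50}<1/2$ of the squared norm of any $\phi_j$.

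For symmetric $X$ and diagonal $D$, the diagonal of $XDX$ is obtained by applying the matrix $(X_{ii'}^2)$ to the diagonal of $D$. This matrix is symmetric and nonnegative, with row sums $(X^2)_{ii}$. Therefore

$$\|XDX\|_\circ\le\max_i(X^2)_{ii}\,\|D\|_\circ.\tag{5}$$

### B.3 Spectral sums

To cover Corollary 5, we allow step sizes $\eta_t\le\eta$ here. Put

$$\tau_t=\sum_{s<t}\eta_s,\qquad P_t=\prod_{s<t}(I-\eta_sG),\qquad P_{s,t}=\prod_{s<s'<t}(I-\eta_{s'}G).$$

Let $\Omega_t=(I-P_t)^2G^{\beta-1}$ and $\psi_n(x)=(1+x)^{1/a-n}$. Use $e^{-x/(1-c_0)}\le1-x\le e^{-x}$ on $[0,c_0]$, and split each sum at the index where $j^a$ equals the elapsed time. For fixed $n>1/a$ and $t\le T$ this gives

$$\begin{gathered}\operatorname{tr}(G^nP_{s,t}^2)\lesssim\psi_n(\tau_t-\tau_{s+1}),\qquad\operatorname{tr}(G^nP_t^2)\lesssim\psi_n(\tau_t),\qquad\operatorname{tr}(G^\beta P_t^2)\gtrsim k^{1-b},\\ \operatorname{tr}P_T\gtrsim M,\qquad\operatorname{tr}\Omega_t\lesssim U,\qquad\operatorname{tr}\Omega_t\gtrsim U\ \text{ if }\tau_t\ge\tau/4.\end{gathered}\tag{6}$$

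For fixed $\alpha\in[0,1)$, let $m_t=\big((1+\tau)/(1+\tau_t)\big)^\alpha$. The step sizes are bounded, so sums are comparable to integrals. Splitting these at $\tau_t/2$ gives

$$\sum_{s<t}\eta_sm_s\psi_2(\tau_t-\tau_{s+1})\lesssim m_t,\quad\sum_{s<t}\eta_sm_s\psi_1(\tau_t-\tau_{s+1})\lesssim km_t,\quad\sum_{s<t}\eta_sm_s\lesssim\tau m_t.\tag{7}$$

## C Proof of Theorem 2

### C.1 The noise decomposition

Let $\mathcal F_t$ contain $\theta_*$ and all randomness before step $t$. Put $\delta_t=v_t-v_*$ and

$$C_t=\mathbb E\delta_t\delta_t^\top,\quad W_t=\mathbb Ev_tv_t^\top,\quad R_t=\sigma^2+2\mathbb EA_S+\operatorname{tr}(GC_t),\quad F_t=q_{\rm fw}\sum_iG_{ii}(W_t)_{ii}.$$

These are finite because $|Q_p(w)|\le2|w|$. The innovation $\delta_{t+1}-(I-\eta_tG)\delta_t$ is centered given $\mathcal F_t$. Reveal first the batch, then the forward rounding, and then the other roundings. This splits the innovation into three orthogonal parts, with total covariance $N_t=N_t^{\rm s}+N_t^{\rm f}+D_t$.

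By the Gaussian fourth-moment formula,

$$N_t^{\rm s}=\frac{\eta_t^2}B(R_tG+GC_tG)\preceq\frac{2\eta_t^2}BR_tG.$$

The second part has covariance

$$N_t^{\rm f}=\frac{\eta_t^2}B\sum_i(W_t)_{ii}\,\mathbb E[\nu_{p_{\rm fw}}(z_i)zz^\top]\asymp\frac{\eta_t^2}BF_tG.$$

For the upper bound, use $\mathbb E[z_i^2(u^\top z)^2]\le3G_{ii}\,u^\top Gu$. For the lower bound, each of the events $\nu_{p_{\rm fw}}(z_i)\ge cq_{\rm fw}G_{ii}$ and $(u^\top z)^2\ge c\,u^\top Gu$ has probability at least $0.9$, by Lemma 7(4).

Given the batch and its forward copies, the coordinates of $v_{t+1}$ are independent. So $D_t$ is diagonal. With $e=Q_{p_{\rm fw}}(z)^\top v_t-y$,

$$(D_t)_{ii}=\frac{\eta_t^2}B\mathbb E[\nu_{p_{\rm bw}}(z_i)e^2]+\eta_t^2\,\mathbb E\nu_{p_{\rm g}}(\hat g_{t,i})+\mathbb E\nu_{p_{\rm w}}\big(v_{t,i}-\eta_tQ_{p_{\rm g}}(\hat g_{t,i})\big).\tag{8}$$

We have $\mathbb E[e^2\mid z,\mathcal F_t]=\sigma^2+2A_S+(z^\top\delta_t)^2+\sum_{i'}\nu_{p_{\rm fw}}(z_{i'})v_{t,i'}^2$. The two arguments used for $N_t^{\rm f}$ then give

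$$\mathbb E[\nu_{p_{\rm bw}}(z_i)e^2]\asymp q_{\rm bw}G_{ii}(R_t+F_t),\qquad\mathbb E\hat g_{t,i}^2\lesssim(GC_tG)_{ii}+\frac{G_{ii}(R_t+F_t)}B.\tag{9}$$

Unrolling the recursion, with $\Xi_t=\sum_{s<t}P_{s,t}N_sP_{s,t}$, gives

$$C_t=P_tV_*P_t+\Xi_t,\qquad W_t=(I-P_t)V_*(I-P_t)+\Xi_t\asymp\Omega_t+\Xi_t.\tag{10}$$

Let $\Phi_s=P_{s,T}$ for the last iterate, and $\Phi_s=T^{-1}\sum_{t=s+1}^TP_{s,t}$ for the average. The mean trajectory does not depend on the precisions, so

$$\Delta^{\rm out}=\tfrac12\sum_{s<T}\operatorname{tr}\big(G\Phi_s^2(N_s-N_s^0)\big).\tag{11}$$

Induction gives $C_s\succeq C_s^0$. With $x_s=\operatorname{tr}G(C_s-C_s^0)$, it follows that

$$N_s^{\rm f}+D_s\preceq N_s-N_s^0\preceq\frac{2\eta_s^2}Bx_sG+N_s^{\rm f}+D_s.\tag{12}$$

### C.2 Lower bounds

**Gradient.** Put $\tilde g_i=B^{-1}\sum_lz_{l,i}e_l$ and $w_i=v_{t,i}-\eta_t\tilde g_i$. Given $\mathcal F_t$, the batch and its forward copies, these are the means of the grid-valued variables $Q_{p_{\rm g}}(\hat g_{t,i})$ and $v_{t+1,i}$. Lemma 7(3) and the law of total variance give

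$$(D_t)_{ii}\ge\max\big\{\eta_t^2\,\mathbb E\nu_{p_{\rm g}}(\tilde g_i),\ \mathbb E\nu_{p_{\rm w}}(w_i)\big\}.$$

Now condition only on $\mathcal F_t$, the features and their forward copies. Then $\tilde g_i$ is Gaussian, with variance at least $\lambda\sigma^2G_{ii}/B$, where

$$\lambda=\frac1{BG_{ii}}\sum_lz_{l,i}^2 .$$

By the Paley–Zygmund inequality, $\mathbb P(\lambda\ge1/4)\gtrsim1$. Also $R_t\gtrsim r$ by (6), and $r\asymp\sigma^2$ when the gradient is rounded. Lemma 7(4) and (9) therefore yield

$$(D_t)_{ii}\gtrsim\frac{\eta_t^2}BG_{ii}\,(qr+q_{\rm bw}F_t).\tag{13}$$

**Weights.** Let $\bar w_i$ be the mean of $w_i$ under the last conditioning, and let $s=\eta_t\sigma\sqrt{G_{ii}/B}$. Lemma 7(4) gives

$$(D_t)_{ii}\gtrsim\mathbb E\big[\mathbf 1_{\lambda\ge1/4}\,h_s(\bar w_i)\big].$$

We have $\mathbb E[z\mid z_i]=z_iG_{\cdot i}/G_{ii}$ and $\mathbb E[\delta_t\mid\theta_*]=-P_tv_*$. Hence

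$$\mathbb E[\bar w_i\mid\theta_*,\lambda]=\big((I-P_t+\lambda\eta_tGP_t)v_*\big)_i .$$

Given $\lambda$, this is a centered Gaussian. Its variance is $\gtrsim(\Omega_t)_{ii}$, because $V_*\gtrsim G^{\beta-1}$. Lemma 7(5) and Jensen's inequality give $(D_t)_{ii}\gtrsim h_s\big((\Omega_t)_{ii}^{1/2}\big)$. So for $\tau_t\ge\tau/4$, and outside the exceptional sets of $G$ and $\Omega_t$,

$$(D_t)_{ii}\gtrsim\frac1M\min\big\{\varepsilon^2U,\ \varepsilon\eta_t\sqrt{U/B}\big\}=\frac{\eta_t\omega}M.\tag{14}$$

**Forward copy.** By (10), $(W_t)_{ii}\gtrsim(\Omega_t)_{ii}+(P_T)_{ii}^2\sum_{s<t}(D_s)_{ii}$. Insert (13), and sum outside the exceptional sets of $G$, $\Omega_t$ and $P_T$. This gives $F_t\gtrsim F$ for $\tau_t\ge\tau/4$. At these times, for every $j$,

$$\phi_j^\top(N_t-N_t^0)\phi_j\gtrsim\eta\Big[\varrho Fg_j+\frac{\varrho qr+\varrho q_{\rm bw}F+\omega}M\Big].$$

**Outputs.** In (11), keep the steps with $\tau_s\in[\tau/4,\tau/2]$ and the modes $j\in[k/2,k]$. On these modes $g_j\asymp1/\tau$ and $\Phi_s\succeq P_T/2\gtrsim I$. This proves the lower bound in the second line of (2), for both outputs.

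For the last iterate, mode $1$ also contributes at least

$$c\,\eta\varrho F\sum_{T/4\le s<T}g_1^2(1-\eta g_1)^{2(T-1-s)}\gtrsim\varrho F.$$

This completes the lower bounds.

### C.3 Upper bounds

Take $\alpha=\max\{1,b-1\}/a<1$ in (7). Taking maxima over the run, define

$$V=\max_t\frac{\|W_t\|_\circ}{m_t},\quad J=\max_t\frac{R_t+F_t}{m_t},\quad Z=\max_t\frac{\|D_t\|_\circ}{\eta_tm_t},\quad\Gamma=\max_t\frac{B\|\mathbb E\hat g_t\hat g_t^\top\|_\circ}{m_t}.$$

**A closed system of inequalities.** Apply (4)–(7) to (10). Use $\|P_{s,t}D_sP_{s,t}\|_\circ\le\|D_s\|_\circ$ and $F_t\lesssim q_{\rm fw}\|W_t\|_\circ/M$. We obtain

$$V\lesssim U+\varrho kJ+\tau Z,\qquad J\lesssim r+\varrho J+\frac kMZ+\frac{q_{\rm fw}}MV.\tag{15}$$

Suppose the gradient or the weights are rounded. Then $J\ge\sigma^2\gtrsim1$, and $B/(1+\tau_t)\le m_t$ by (G2). The same estimates, with $X=GP_{s,t}$ in (5), give

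$$\|GC_tG\|_\circ\lesssim\frac1{1+\tau_t}+\varrho Jm_t+\frac{\log M}MZm_t .$$

By (9),

$$\Gamma\lesssim J+\frac{B\log M}MZ.\tag{16}$$

Since $v_{t,i}\in\mathbb F_{p_{\rm w}}$, Lemma 7(2) and Cauchy–Schwarz bound the last term of (8) by a constant times

$$\min\Big\{\varepsilon^2(W_t)_{ii},\ \varepsilon\eta_t\big((W_t)_{ii}\,\mathbb E\hat g_{t,i}^2\big)^{1/2}\Big\}+\varepsilon^2\eta_t^2\,\mathbb E\hat g_{t,i}^2 .$$

Apply Cauchy–Schwarz again, now over $i$. The diagonal matrix formed by these minima has seminorm at most

$$m_t\min\big\{\varepsilon^2V,\ \varepsilon\eta_t\sqrt{V\Gamma/B}\big\}\le\eta_tm_t\,\omega\,(V/U+\Gamma).$$

As $\varrho\varepsilon^2\lesssim\omega$, it follows that

$$Z\lesssim\varrho q_{\rm bw}J+(\varrho q_{\rm g}+\omega)\Gamma+\omega V/U.$$

Insert (16). By (G2) and (G3), the resulting coefficient of $Z$ is $\lesssim(1+k^{2-b})\log M/M$. This tends to zero because $b>1$ and $k\le M$. Therefore

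$$Z\lesssim(\varrho q+\omega)J+\omega V/U.\tag{17}$$

If the gradient and the weights are exact, (17) follows directly from (8) and (9).

**Solving the system.** We have $\varrho q+\omega\le3c_*$. For small $c_*$, (15) and (17) give

$$J\lesssim r+\Big(\frac\omega U+\frac{q_{\rm fw}}M\Big)V,\qquad V\lesssim U+\Theta J,\qquad\Theta:=\varrho k+\varrho q\tau+\omega\tau.$$

Conditions (G1)–(G3) give $\Theta q_{\rm fw}/M\le3c_*$. If $\omega>0$, then $\Theta\lesssim U$, so $\Theta\omega/U\lesssim c_*$. We may therefore absorb the terms in $V$, which leaves $V\lesssim U+\varrho qr\tau$.

When the gradient or the weights are rounded, $r\asymp1$ and $F\le1$. In all cases we conclude that

$$F_t\lesssim Fm_t,\qquad J\lesssim r+F,\qquad Z\lesssim\varrho qr+\varrho q_{\rm bw}F+\omega.\tag{18}$$

**Outputs.** For spectral $X$, (4) gives $\operatorname{tr}(XD_s)\lesssim\eta_sm_sZ\operatorname{tr}X/M$. Let $x=\max_tx_t/m_t$. By (7) and (12),

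$$x\lesssim\varrho x+\varrho F+kZ/M .$$

Thus $\Delta^{\rm last}=x_T/2\lesssim\varrho F+kZ/M$. The interaction term of $Z$ contributes at most $C\varrho F$ here.

For the average, $\Phi_s\preceq\min\{I,(\tau G)^{-1}\}$, so $\operatorname{tr}(G^2\Phi_s^2)\lesssim k/\tau^2$ and $\operatorname{tr}(G\Phi_s^2)\lesssim k/\tau$. Then (11) gives

$$\Delta^{\rm avg}\lesssim\varrho(x+F)\frac k\tau+\frac kMZ\lesssim\varrho F\frac k\tau+\frac kMZ.$$

Together with (18), this proves (2). ∎

## D Proof of Theorem 3

Write $H=I-\eta G$, $\nu=\nu_{p_{\rm w}}$ and $h=h_1$. Constants may now depend on $\eta$ and $B$, and $T$ is large. The hypotheses give $\Lambda\lesssim T^\kappa$ and $\varepsilon^2T/\Lambda\gtrsim T^{1-3\kappa}$.

### D.1 Reduction to one coordinate

Fix a horizon $T'\in\{\lfloor T/2\rfloor,T\}$. Let $\langle\cdot\rangle$ denote $1/T'$ times the sum over those $t\ge0$ for which the expression involves only steps before $T'$. In this subsection, assume

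$$\langle\operatorname{tr}D_t\rangle\le\frac M{k\log M}.\tag{19}$$

Draw a coordinate $\mathsf i$, independently of the run, from a law $\rho$ satisfying

$$M\sum_i\rho_i^2\lesssim1,\qquad M\max_i\rho_i\lesssim\log^2M.\tag{20}$$

Let $\mathsf m$ be the power of two in $[\sqrt M,2\sqrt M)$. Define

$$X_t=\mathsf m\,v_{t,\mathsf i},\quad u_t=\mathsf m\,\eta\,\hat g_{t,\mathsf i},\quad w_t=X_t-u_t,\quad\xi_t=X_{t+1}-w_t,\quad Y_{t,n}=\sum_{s=t}^{t+n-1}u_s.$$

The grid is invariant under doubling, so $X_{t+1}=Q_{p_{\rm w}}(w_t)$. The next lemma shows that the updates accumulate more slowly than a random walk.

**Lemma 9.** *For $1\le n\le T^{5\kappa}$, we have $\langle\mathbb EY_{t,n}^2\rangle\lesssim n^{1/a}$.*

*Proof.* Summing (10) over time and using (4) gives

$$\langle R_t\rangle\le C+2\varrho\operatorname{tr}G\,\langle R_t\rangle+C\,\frac{k\log M}M\langle\operatorname{tr}D_t\rangle.$$

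By (19), $\langle R_t\rangle\lesssim1$. Let $\zeta_s$ and $\boldsymbol\xi_s$ be the vectors of sampling noise and rounding error at step $s$. Then

$$-\eta\sum_{s=t}^{t+n-1}\hat g_s=(H^n-I)\delta_t+\sum_{s=t}^{t+n-1}\Big[H^{t+n-1-s}\zeta_s+(H^{t+n-1-s}-I)\boldsymbol\xi_s\Big].$$

Expand $\delta_t$ into its initial value and earlier innovations. All resulting terms are orthogonal. For PSD $X$, (20) gives

$$M\sum_i\rho_iX_{ii}\lesssim\min\{\|X\|_\circ,\ \log^2M\operatorname{tr}X\}.$$

Using $I-H^n\preceq\min\{I,n\eta G\}$, we bound the three time-averaged contributions.

- The initial error has second moment $\lesssim n^2G^\beta/T$. By (4), it contributes $\lesssim n^2/T\lesssim1$.
- The sampling noise has second moment $\lesssim\langle R_t\rangle\min\{I,nG\}$. It contributes $\lesssim n^{1/a}$.
- The rounding errors have a second moment of trace $\lesssim n^3\langle\operatorname{tr}(GD_t)\rangle\lesssim n^3/k$, by (4) and (19). They contribute $\lesssim T^{17\kappa}/k\lesssim1$. ∎

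**A block identity.** Let $f$ be even, with $f(0)=f'(0)=0$ and with bounded $f''\ge0$ supported in $[-T,T]$. Let $\ell_f=f'(T)$ be its Lipschitz constant. For a starting time $t$, consider the martingale

$$\tilde X_n=X_t+\sum_{s=t}^{t+n-1}\xi_s=X_{t+n}+Y_{t,n}=w_{t+n}+Y_{t,n+1}.$$

Put $\gamma_{t,n}=\mathbb E[f(\tilde X_{n+1})-f(\tilde X_n)]\ge0$. For every block length $L$,

$$\Big|\mathbb Ef(X_{t+L})-\mathbb Ef(X_t)-\sum_{n<L}\gamma_{t,n}\Big|\le\ell_f\,\mathbb E|Y_{t,L}|.\tag{21}$$

Condition on everything before the rounding at step $t+n$. By Taylor's formula, the mean of $f(\tilde X_{n+1})-f(\tilde X_n)$ lies between

$$\tfrac12\nu(w_{t+n})\inf f''\quad\text{and}\quad\tfrac12\nu(w_{t+n})\sup f'',\tag{22}$$

where the extrema are over the cell of $w_{t+n}$ translated by $Y_{t,n+1}$.

For a constant $K\ge1$, set

$$\Lambda_0=\varepsilon^{-(1-1/a)},\qquad x_0=\varepsilon^{-1/a},\qquad L=\big\lceil(K\Lambda/\varepsilon)^{2a/(2a-1)}\big\rceil.$$

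Then $L\le T^{5\kappa}$ for large $T$, and

$$\frac1{\varepsilon^2x_0}=\frac{\Lambda_0}\varepsilon,\qquad L^{1/(2a)}\asymp x_0\Big(\frac{K\Lambda}{\Lambda_0}\Big)^{1/(2a-1)},\qquad L^{1/(2a)-1}\le\frac\varepsilon{K\Lambda}.\tag{23}$$

### D.2 The lower bound

Take $T'=\lfloor T/2\rfloor$. Keep the modes $k/2\le j\le k$ in (11), and apply Lemma 8(3). For both outputs,

$$\Delta^{\rm out}\gtrsim\frac kM\langle\operatorname{tr}D_t\rangle.\tag{24}$$

If (19) fails, then $\Delta^{\rm out}\gtrsim1/\log M$ and we are done. So assume (19).

Put $n_0=\varepsilon^{-2}$. The spectral matrix $\sum_{n<n_0}GH^{2n}$ has trace $\asymp n_0^{1/a}=x_0^2$. Let $\rho$ be uniform outside the exceptional sets of this matrix and of $G$.

**Step 1: the coordinate is often at distance $cx_0$ from zero.** Fix $t$ and $\mathsf i=i$. For $t\le s<t+n_0$, define

$$\varsigma_{sl}=\operatorname{sign}\big(\chi_{sl}\,(H^{t+n_0-1-s}z_{sl})_i\big).$$

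By symmetry of the label noise, these are independent fair signs, independent of the inputs and of $\mathcal F_t$. Given the signs, the samples remain independent, the inputs keep their law, and rounding remains unbiased. Hence $\mathbb E[X_{t+n_0}\mid\mathcal F_t,\varsigma]$ is an $\mathcal F_t$-measurable term plus

$$\frac{2\sigma\eta\,\mathsf m}{\pi B}\sum_{s,l}\varsigma_{sl}\,\big(GH^{2(t+n_0-1-s)}\big)_{ii}^{1/2}.$$

This sum is symmetric, with variance $\gtrsim x_0^2$. Jensen's and Khintchine's inequalities give

$$\mathbb E\big[|X_{t+n_0}|\mid\mathcal F_t,\mathsf i\big]\gtrsim x_0.\tag{25}$$

Now choose $t$ uniformly in $\{0,\dots,T'-n_0\}$. Let $\mathcal B=\{|X_t|\le x_0\}$ and $a_n=\mathbb E[\mathbf 1_{\mathcal B}X_{t+n}^2]$. By Lemma 9 and $\nu(w)\le\varepsilon^2w^2/4$, for $n\le n_0$,

$$a_n\le3x_0^2+3\,\mathbb EY_{t,n}^2+\tfrac34\varepsilon^2\sum_{n'=1}^na_{n'}\le Cx_0^2+\tfrac34\max_{n'\le n_0}a_{n'}.$$

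Thus $a_{n_0}\lesssim x_0^2$. If $\mathbb P(\mathcal B)\ge1/2$, then (25) and Paley–Zygmund give $\mathbb P(|X_{t+n_0}|\ge cx_0)\gtrsim1$. Otherwise $\mathbb P(|X_t|>x_0)\ge1/2$. Since $X_0=0$ and $|w_t|\ge|X_{t+1}|/2$, in both cases there is $c_1\in(0,1)$ with

$$\langle\mathbb P(|w_t|\ge c_1x_0)\rangle\ge c_1.\tag{26}$$

**Step 2: the first absolute moment grows.** We claim that

$$\langle\mathbb E|X_t|\rangle\gtrsim\varepsilon T/\Lambda.\tag{27}$$

We may suppose that the left side is at most $\varepsilon T/\Lambda$. Since $\mathbb E|w_t|=\mathbb E|X_{t+1}|$, Markov's inequality gives $\langle\mathbb P(|w_t|>T/4)\rangle\le4/\log T$.

Put $x_1=K_1L^{1/(2a)}$. For $n<L$, let $\mathcal A_{t,n}$ be the event

$$c_1x_0\le|w_{t+n}|\le T/4,\qquad\nu(w_{t+n})\ge c_2h(w_{t+n}),\qquad|Y_{t,n+1}|\le x_1.$$

Given the past, $\mathsf i$ and the current features, $w_t$ is Gaussian with variance $\gtrsim\lambda$, where $\lambda$ is the normalized chi-square variable of §C.2. By Lemma 7(4), the middle condition fails with arbitrarily small probability when $c_2$ is small. By Lemma 9, the last condition fails with time-averaged probability $\lesssim K_1^{-2}$.

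In view of (26), we can fix $c_2$ and $K_1$, independently of $K$, so that $\sum_{t\le T'-L}\mathbb P(\mathcal A_{t,n})\ge c_1T'/2$ for every $n<L$. As probabilities are at most one, this implies

$$\sum_{t\le T'-L}(T'-L-t)\,\mathbb P(\mathcal A_{t,n})\gtrsim T^2.$$

Choose

$$f''(x)=\frac{\mathbf 1_{|x|\le T}}{h\big(c_1x_0+(|x|-x_1)_+\big)}.$$

On $\mathcal A_{t,n}$, the points of the translated cell have modulus at most $2|w_{t+n}|+x_1\le T$. There $f''\ge1/h(3w_{t+n})\ge1/(9h(w_{t+n}))$. So (22) gives $\gamma_{t,n}\gtrsim\mathbb P(\mathcal A_{t,n})$.

We have $1/h(x)\le(\varepsilon x)^{-2}+(\varepsilon|x|)^{-1}$ and $1/(2a-1)<1$. Hence (23) gives

$$\ell_f\lesssim\frac{x_1}{x_0}\cdot\frac{\Lambda_0}\varepsilon+\frac\Lambda\varepsilon\lesssim K^{1/(2a-1)}\frac\Lambda\varepsilon .$$

Multiply (21) by $T'-L-t$ and sum over $t\le T'-L$. Each $\mathbb Ef(X_t)\ge0$ receives a coefficient at most $L$. By Lemma 9,

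$$L\sum_{t\le T'}\mathbb Ef(X_t)\ge cLT^2-C\ell_fL^{1/(2a)}T^2\ge LT^2\big(c-C'K^{1/(2a-1)-1}\big).$$

Because $a>1$, a large constant $K$ makes the bracket at least $c/2$. Now $f(x)\le\ell_f|x|$ proves (27).

**Step 3: the rounding variance.** Apply Lemma 7(4) on the event $\{\lambda\ge1/4\}$, which is independent of $X_t$. Use $h(x)\ge\varepsilon|x|-1$ and $\mathbb E|X_{t+1}|\le\mathbb E|X_t|+\mathbb E|u_t|$. We obtain

$$\mathbb E\xi_t^2\ge c\,\varepsilon\,\mathbb E|X_{t+1}|-C\,\mathbb E|u_t|-C.$$

Lemma 9 with $n=1$ and (27) give $\langle\operatorname{tr}D_t\rangle\gtrsim\langle\mathbb E\xi_t^2\rangle\gtrsim\varepsilon^2T/\Lambda$. By (24), $\Delta^{\rm out}\gtrsim\mathcal L$.

### D.3 The upper bound

Now let $M\ge k^{a+(b+1)/2}$ and $T'=T$. Put $\kappa_1=(b-1)/(4a)\ge8\kappa$, so that $kT\log M/M\lesssim T^{-\kappa_1}$. In particular, $\mathcal L\le1/\log M$.

**Step 1: crude bounds.** Fix $t<T$, and let $N=\max_{s\le t}\operatorname{tr}D_s$ and $R=\max_{s\le t}R_s\gtrsim1$. Lemma 7(2), Cauchy–Schwarz and (10) give

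$$N^2\lesssim R\max_{s\le t+1}\operatorname{tr}W_s\lesssim(t+1)R(R+N).$$

Hence $N\lesssim(t+1)R$. On the other hand, (4) and (10) give $R\le C+R/2+CNk\log M/M$. Combining the two,

$$R_t\lesssim1,\qquad\operatorname{tr}D_t\lesssim t+1,\qquad\operatorname{tr}W_t\lesssim T^2.\tag{28}$$

So (19) holds, and §D.1 applies to every $\rho$ satisfying (20).

**Step 2: the first absolute moment.** Take $K=1$, $x_1=L^{1/(2a)}$ and

$$f''(x)=\frac{\mathbf 1_{|x|\le T}}{h(|x|+x_1)}.$$

Abbreviate $w=w_{t+n}$, $u=u_{t+n}$ and $Y=Y_{t,n+1}$. We bound the upper expression in (22) in two cases.

- If $|w|\ge4|Y|$, the translated cell stays at distance at least $|w|/4$ from zero. Since $\nu(w)\le(1+|u|)h(w)$, the expression is $\lesssim1+|u|$.
- If $|w|<4|Y|$, the expression is at most $\nu(w)/h(x_1)\lesssim Y^2/x_1^2+|u||Y|/x_1$.

Lemma 9 therefore gives $\langle\gamma_{t,n}\rangle\lesssim1$ for every $n<L$.

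As $1\le x_1\le T^{1/4}$, direct integration gives

$$\ell_f\asymp f'(\sqrt T)\asymp\frac1{\varepsilon^2x_1}+\frac{\log T}\varepsilon\gtrsim\frac\Lambda\varepsilon .$$

For the last inequality, either $\log T\ge\Lambda/2$, or $x_1\asymp x_0$ by (23). By convexity, $|x|\lesssim f(x)/\ell_f+\sqrt T$.

Sum (21) over $0\le t\le t_0$, where $t_0\le T-L$. For the initial terms $t<L$, Lemma 7(1) and (28) give $\mathbb E|X_t|\le\sum_{s<L}\mathbb E|u_s|\lesssim L\log M\le\sqrt T$. Using (23), we conclude that

$$\frac1L\sum_{t=t_0+1}^{t_0+L}\mathbb E|X_t|\lesssim\frac T{\ell_f}+TL^{1/(2a)-1}+\sqrt T\lesssim\frac{\varepsilon T}\Lambda.\tag{29}$$

**Step 3: separating the weight from the update.** Let $t\ge T^{3/4}$ and $\sqrt T\le n\le2\sqrt T$. Define $\delta'_{t-n}=0$ and

$$\delta'_{s+1}=\delta'_s-\frac\eta B\sum_lz_{sl}(z_{sl}^\top\delta'_s-\chi_{sl}),\qquad\delta''_s=\delta_s-\delta'_s.$$

The vector $\delta'_t$ is independent of $\mathcal F_{t-n}$. It is the error of an exact SGD run, so $\mathbb E\|\delta'_t\|_G^2\lesssim1$.

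From time $t-n$ on, $\delta''$ follows the recursion of $\delta$ with $\chi$ removed and the same rounding errors. Put $y_s=\mathbb E\|\delta''_s\|_G^2$ and expand as in (10). By (4), (6) and (28), the initial error, $\mathbb EA_S$ and all rounding errors contribute $O(T^{-\kappa_1})$. Sampling noise from before $t-n$ contributes a tail sum of $\psi_2$. Thus

$$y_s\le CT^{-\kappa_1}+C\psi_1\big(\eta(s-t+n)\big)+C_0\varrho\sum_{s'=t-n}^{s-1}\eta\,\psi_2\big(\eta(s-1-s')\big)\,y_{s'},$$

with $C_0$ independent of $\eta$ and $B$. The first inequality of (7), with $\alpha=0$ and with $\alpha=1-1/a$, absorbs the last sum when $c_*$ is small. Hence $y_t\lesssim T^{-\kappa_1}+n^{1/a-1}\lesssim T^{-\kappa_1}$.

Fix a mode $j$. By Lemma 7(2),

$$M\phi_j^\top D_t\phi_j\le\varepsilon M\sum_i\phi_j(i)^2\,\mathbb E\big[|v_{t,i}-\eta\hat g_{t,i}|\,|\eta\hat g_{t,i}|\big].$$

Replace $v_{t,i}-\eta\hat g_{t,i}$ by $v_{t-n,i}$. By (28) and the orthogonality of the rounding errors, the difference of these vectors has mean squared norm $\lesssim nT$. By Lemma 8(2) and Cauchy–Schwarz, the replacement costs $\lesssim\sqrt{nT}\log M\lesssim T^{1-3\kappa}$.

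Next,

$$\mathbb E\big[|\hat g_{t,i}|\mid\mathcal F_t\big]\le\sqrt{G_{ii}}\,\Big[\big(\sigma+\|\delta'_t\|_G\big)+\big(\sqrt{2A_S}+\|\delta''_t\|_G\big)\Big].$$

The first group is independent of $v_{t-n}$ and has bounded mean. By Cauchy–Schwarz and (28), the second group contributes $\lesssim T^{1-\kappa_1/2}\log M\lesssim T^{1-3\kappa}$. Therefore

$$M\phi_j^\top D_t\phi_j\lesssim\varepsilon\sum_i\phi_j(i)^2\sqrt{MG_{ii}}\ \mathbb E\big|\sqrt M\,v_{t-n,i}\big|+T^{1-3\kappa}.\tag{30}$$

Choose $\rho_i\propto\phi_j(i)^2(1+\sqrt{MG_{ii}})$. By (4), the normalizing constant is of order one and $M\rho_i\lesssim\log^2M$. Hölder's inequality and Lemma 8(2) give

$$M^2\sum_i\phi_j(i)^4G_{ii}\le M^2\sum_{j'}g_{j'}\|\phi_j\|_6^4\|\phi_{j'}\|_6^2\lesssim1.$$

So (20) holds, and the sum in (30) is $\lesssim\mathbb E|X_{t-n}|$. Average (30) over $L$ consecutive values of $n$, and apply (29):

$$M\phi_j^\top D_t\phi_j\lesssim\varepsilon^2T/\Lambda .$$

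For $t<T^{3/4}$, the same bound follows from (28).

**Step 4: outputs.** We have shown that $\operatorname{tr}(XD_t)\lesssim(\varepsilon^2T/\Lambda)\operatorname{tr}X/M$ for every spectral $X$ and every $t<T$. The output step of §C.3, with $F=0$ and $m_t\equiv1$, gives

$$\Delta^{\rm out}\lesssim\frac kM\cdot\frac{\varepsilon^2T}\Lambda\asymp\mathcal L .\qquad∎$$

## E Proofs for Section 4

**Corollary 4.** At $k=M$,

$$\omega M^{b-1}=\frac{\tau\omega}U=\min\Big\{\varepsilon^2T,\ \varepsilon\sqrt{M^{a+b-1}/B}\Big\}.$$

This is at most $2^{-C}\vartheta$ if $p_{\rm w}\ge p^\vartheta+C$, and at least $2^C\vartheta$ if $p_{\rm w}\le p^\vartheta-C$. In the first case (G1)–(G3) hold for large $C$, and the upper bound of Theorem 2 applies. In the second case, use its lower bound. ∎

**Corollary 5.** The hypothesis gives, for every $t$,

$$\min\{\varepsilon^2U,\ \varepsilon\eta_t\sqrt{U/B}\}=\eta_t\omega,\qquad\omega=\varepsilon\sqrt{U/B}.$$

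Appendix C was written with $\eta_t$. The proof of (14) and the last-iterate argument of §C.3 use only this identity and $\eta_t\le\eta$, and the latter argument gives the upper bound. The steps with $\tau_s\in[\tau/4,\tau/2]$ have total step size $\gtrsim\tau$. So (11) and (14) give $\Delta^{\rm last}\gtrsim k\omega/M$. ∎

**Corollary 6.** By (6) and the filter bounds of Appendix C, the exact average has bias $\asymp k^{1-b}$ and variance $\lesssim k/\tau$. Since $\mathbb EA_S\lesssim M^{1-b}$, we have $\mathcal R^{\rm avg}\asymp k^{1-b}+\Delta^{\rm avg}$. Put $k_*=(\mathcal C\log\mathcal C)^{1/(2a+b)}$.

For the upper bound, take $k\asymp k_*$ and $M\asymp k^{a+b}/\log k$, with constants chosen so that $MT\le\mathcal C$. Then (3) applies and gives $\Delta^{\rm avg}\asymp k_*^{1-b}$.

For the lower bound, the bias suffices if $k\le k_*$. If $k>k_*$, then $T$ is at least a fixed positive power of $\mathcal C$, so the first part of Theorem 3 applies. Using $M\le\mathcal C/T$,

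$$\Delta^{\rm avg}\gtrsim\min\Big\{\frac{k^{2a+1}}{\mathcal C\log\mathcal C},\ \frac1{\log\mathcal C}\Big\}\gtrsim k_*^{1-b}.\qquad∎$$
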